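# Hinge loss dynamics of shallow ReLU networks on a Gaussian halfspace: every width and all times

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvable models of neural network training usually require infinitely many nodes, and it is rarely known how long a finite network follows them. We study this question in the model of Pellegrini and Biroli. One hidden layer of ReLU nodes without biases is trained, in both layers, by gradient flow on the population hinge loss. The inputs are standard Gaussian and are labeled by a halfspace through the origin.

When the initial output is not subtracted, we prove that the loss converges to $0$, $1/2$ or $1$, for every width and every initial condition. Once it falls below $1/2$, it is asymptotic to a constant times $t^{-1/2}$ and the weights align with the teacher. Two suitably initialized nodes are enough for this to happen, at any scale.

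We then take a Gaussian initialization, in dimension at least four, with a width polynomial in the dimension, the output scale and its inverse. With high probability, the ratio of the loss to its mean-field value stays within an inverse power of the width of one, *for all times*. This holds whether or not the initial output is subtracted. Both results rest on a weighted Gaussian isoperimetric inequality with a sharp leading constant.

## 1 Introduction

Mean-field theory is one of the few descriptions of training in which a network learns its features [2, 3]. It replaces the nodes by a density, which is justified when the width $M$ tends to infinity at fixed time. Training a given network takes the limits in the other order. The general error bounds grow exponentially with time, so they give no information beyond times of order $\log M$.

Pellegrini and Biroli [1] found a classification problem whose mean-field dynamics can be solved in closed form. For spherically symmetric, linearly separable data, every node feels the same effective dataset, whichever half of the input space it is active on. The nodes then move along hyperbolas and align with the teacher. Their solution gives a hinge loss that decays as $t^{-1/2}$.

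There are good reasons to doubt that this picture survives at finite width. The symmetry behind it is broken, and ReLU nodes can leave regions of input space with no gradient. Moreover, the weights diverge while the loss concentrates in an ever thinner layer around the class boundary. The estimate of finite-width effects in [1], which treats the nodes as independent, gives output fluctuations in this layer that eventually exceed the size of the hinge. We show that the picture survives nevertheless.

**Contribution.** We consider Gaussian inputs and an infinite training set, with the equations of motion given in Sec. 2. In Sec. 3.1 we bound the gradient from below by a weighted perimeter of the region where the loss is positive, and we state an isoperimetric inequality for this perimeter. Neither bound depends on the width or the dimension.

In Sec. 3.2 we deduce the possible limits of the loss for any number of nodes and any initial condition, when the initial output is not subtracted. We prove the $t^{-1/2}$ law and the alignment of the weights whenever the limit is zero.

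In Sec. 3.3 we return to the initialization of [1]. For $d\ge4$ and polynomial width, we prove that the mean-field loss has a small relative error uniformly in time. The mean-field trajectories of the nodes remain accurate up to times exponential in a power of $M$. Complete proofs are in Appendix A.

**Related works.** Hajjar and Chizat [4] studied rigorously how symmetry reduces an infinitely wide ReLU network to a linear one.

At finite width, guarantees for linearly separable data are known for leaky ReLU nodes, which never lose their gradient [5, 6, 7]. For ReLU nodes and finite datasets there can be bad local minima [5]. Other convergence results use a small initialization, with symmetric data [8], orthogonally separable data [9], or a single teacher node and the square loss [10]. For differentiable activations and o-minimal losses, Kranz et al. [11] show that some threshold exists below which the loss converges to its infimum. Our threshold is $1/2$ at every width.

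We borrow from [5, 6] the perceptron idea of testing the gradient against the teacher direction. Gaussian integration by parts was used to study first-layer alignment in [12]. Our almost monotone quantity is modeled on the normalized margin of Lyu and Li [13], whose argument needs a positive margin and does not apply here. A boundary-layer mechanism giving the exponent $1/3$ for a single trained layer is described in [14, 15].

Long-time fluctuations around noiseless mean-field dynamics were studied by Chen et al. [16], who take the width to infinity first, and by Glasgow, Wu and Bruna [17] on polynomial time scales. The closest work is that of Glasgow and Bruna [18]. They obtain bounds uniform in time for the square loss and regular activations, provided the mean-field loss decays faster than $t^{-2}$, and they ask what happens for slower decay. Our loss function is different. It decays only as $t^{-1/2}$, and the weights diverge. We use a coupling in the spirit of [16, 17, 18] for the first stage of training only.

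## 2 Equations of motion at finite width

Let $x=(x_1,z)$ be a standard Gaussian vector in $\mathbb R^d$, $d\ge2$, with label $y=\operatorname{sign}x_1$. The average over examples is $\langle\cdot\rangle$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\varphi_0=(2\pi)^{-1/2}$. Norms are Euclidean or Frobenius. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are absolute and may change from line to line.

With $\sigma(s)=s_+=\max(s,0)$ and parameters $\theta=(a,W)=(a_i,w_i)_{i\le M}$, we set

$$
f(x;\theta)=\sum_{i=1}^M a_i\sigma(w_i\cdot x),\qquad q=y\,(f-f^0),\qquad \ell=(1-q)_+,\qquad \mathcal L=\langle \ell\rangle. \tag{1}
$$

The network is *plain* if $f^0=0$, and *centered* if $f^0=f(\cdot\,;\theta(0))$ as in [1]. We denote by $\lambda$ the Lipschitz constant of $f^0$. The indicator of the unsatisfied examples is $u=\mathbb 1_{q<1}$. The classification error is at most $\mathcal L$.

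We split $w_i=(v_i,w_i^\perp)$ into its components along the teacher and perpendicular to it. Accordingly $\theta=(a,v,W_\perp)$, and we put $A=|a|$.

A *trajectory* is a locally absolutely continuous solution of $\dot\theta\in-\partial\mathcal L(\theta)$, where $\partial$ is the Clarke subdifferential. Trajectories exist from every initial condition [19], and our statements apply to all of them. The set $\{q=1\}$ is null, because $q$ is positively homogeneous in $x$. Hence, for almost every $t$,

$$
\dot a_i=\langle u\,y\,\sigma(w_i\cdot x)\rangle,\qquad \dot w_i=a_i\langle u\,y\,\vartheta_i(x)\,x\rangle. \tag{2}
$$

Here $\vartheta_i=\mathbb 1_{w_i\cdot x>0}$ if $w_i\ne0$. If $w_i=0$, then $\vartheta_i$ is an average of indicators of halfspaces through the origin. In both cases $\vartheta_i(x)+\vartheta_i(-x)=1$ almost everywhere.

The derivative of an absolutely continuous function vanishes almost everywhere on each of its level sets. The chain rule therefore holds for $t\mapsto\ell(x)$ whatever values are used at the kinks. By Fubini's theorem and the Cauchy–Schwarz inequality,

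$$
\dot{\mathcal L}=-|\dot\theta|^2,\qquad |\theta(t)-\theta(0)|^2\le t\,\mathcal L(0). \tag{3}
$$

In particular, trajectories exist for all times. Eqs. (2) also give the usual conservation laws [20]: each $b_i=a_i^2-|w_i|^2$ is constant. We will use

$$
A^2-|W|^2=b:=\sum_i b_i,\qquad a\cdot\dot a=Q:=\langle u\,y\,f\rangle. \tag{4}
$$

**The mean-field solution.** The model of [1] has output scale $\alpha$ and hinge size $h$. After rescaling the parameters and the time by constants, it becomes (1) with all entries of $\theta(0)$ independent and $\mathcal N(0,\kappa/M)$, where $\kappa=\alpha/(h\sqrt d)$. In these units the solution of [1] has output $R(t)x_1$, where

$$
R=\frac\kappa2\sinh2\gamma,\qquad \dot\gamma=J(R):=\varphi_0\big(1-e^{-1/(2R^2)}\big),\qquad\gamma(0)=0, \tag{5}
$$

and $J(0)=\varphi_0$. It transports the initial parameters to $\bar\theta(t)$, given by

$$
\bar a=a(0)\cosh\gamma+v(0)\sinh\gamma,\qquad \bar v=v(0)\cosh\gamma+a(0)\sinh\gamma,\qquad \bar W_\perp=W_\perp(0). \tag{6}
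$$

Its loss is $\Lambda(R(t))$, where $\Lambda(R)=\langle(1-R|x_1|)_+\rangle$. The function $\Lambda$ is decreasing and $1$-Lipschitz. From $\varphi_0(1-s^2/2)\le\varphi(s)\le\varphi_0$ we get

$$
\frac{\varphi_0}{R}\Big(1-\frac1{12R^2}\Big)\le\Lambda(R)\le\frac{\varphi_0}{R}\qquad(R>0). \tag{7}
$$

At long times $R^2\sim2\varphi_0t$, so that $\Lambda(R(t))\sim(8\pi)^{-1/4}\,t^{-1/2}$.

## 3 Analysis of the finite network

### 3.1 An isoperimetric bound on the gradient

Because $yx_1=|x_1|$, all unsatisfied examples push a given node the same way along the teacher:

$$
\dot v_i=a_iI_i,\qquad I_i=\langle u\,|x_1|\,\vartheta_i\rangle\ge0.
$$

In mean-field theory all the $I_i$ are equal. At finite width they differ, but a suitable sum of them has a geometric meaning. With $\nabla$ the gradient in $x$ away from $x_1=0$, define

$$
V=\langle|x_1|\,|\nabla\ell|\rangle,\qquad B=\langle x_1^2\,\ell\rangle.
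$$

By the coarea formula, $V$ is the total perimeter of the level sets of $\ell$, weighted by the distance to the class boundary. Since $\nabla f=\sum_ia_i\vartheta_iw_i$, the Cauchy–Schwarz and triangle inequalities give

$$
|W|\,|\dot v|\ \ge\ \sum_i|w_i||a_i|I_i\ \ge\ \langle u|x_1||\nabla f|\rangle\ \ge\ V-\lambda\langle u|x_1|\rangle. \tag{8}
$$

A region where no node is active thus produces a gradient through its boundary.

Next, integration by parts on each halfspace gives $-\langle x_1\partial_1\ell\rangle=\mathcal L-B$. There is no boundary term, because of the factor $x_1$. Since $v\cdot\dot v=\langle u|x_1|\partial_1f\rangle$, we obtain

$$
|v\cdot\dot v-(\mathcal L-B)|\le\lambda\langle u|x_1|\rangle,\qquad |\mathcal L-B|\le V. \tag{9}
$$

The following lemma, proved in Appendix A.1, bounds $V$ from below.

**Lemma 1.** *Let $\ell\ge0$ be any function that is Lipschitz on each halfspace $\{\pm x_1>0\}$, with conditional means $\mu_\pm$. Define $\mathcal L$, $V$ and $B$ as above.*

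*(a) We have $\langle|\ell-\mu_y|\rangle\le CV$.*

*(b) There is an absolute $\delta_0>0$ such that, if $\mathbb P(\ell>0)\le\delta\le\delta_0$, then*

$$
(1+C\delta)\,V\ \ge\ \mathcal L+\tfrac12B. \tag{10}
$$

The coefficient of $\mathcal L$ in (10) is sharp, since $V/\mathcal L\to1$ along the mean-field solution. It is also exactly the coefficient that the dynamics requires. For a plain network with $b=0$, eqs. (3), (4) and (8) give

$$
\frac{d}{dt}\log(A^2\mathcal L)\le\frac{2Q}{A^2}-\frac{Q^2+V^2}{A^2\mathcal L}=-\frac{(Q-\mathcal L)^2+(V^2-\mathcal L^2)}{A^2\mathcal L}.
$$

At small loss, the *normalized loss*

$$
F=A^2\mathcal L
$$

therefore decreases, up to an error that turns out to be integrable in time. Convexity gives a lower bound $F\ge2\varphi_0-o(1)$, and $2\varphi_0$ is the limiting mean-field value. A network that comes close to this value stays close to it forever. Proposition 1 in Appendix A.3 makes this precise.

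### 3.2 Convergence for any number of nodes

**Theorem 1.** *Consider any trajectory of a plain network, with $M\ge1$ and $d\ge2$.*

*(a) The loss converges to $0$, $1/2$ or $1$. In particular, it converges to $0$ if it is ever below $1/2$.*

*(b) The limit is $0$ if, at $t=0$, there are a node with $a_i\ge|w_i|$, $v_i>0$ and a node with $a_j\le-|w_j|$, $v_j<0$.*

*(c) If the limit is $0$, there is a finite constant $c_\infty\ge(8\pi)^{-1/4}$, depending on the trajectory, such that*

$$
\sqrt t\,\mathcal L(t)\to c_\infty,\qquad \frac{|\theta(t)|^2}{\sqrt t}\to8c_\infty,\qquad \frac{|a-v|+|W_\perp|}{|\theta|}\to0.
$$

*(d) If $\mathcal L(0)\le\frac12-\delta$ with $\delta>0$, and $|\theta(0)|\le\rho$, then $\mathcal L(t)\le C(\delta,\rho)/\sqrt t$ for all $t>0$. The constant depends on neither $M$ nor $d$.*

The proof is in Appendix A.4. It shows that each class is either learned completely or abandoned, with an output that vanishes on it along a sequence of times. The threshold $1/2$ cannot be raised: a single node with $a_1=v_1>0$ and $w_1^\perp=0$ learns one class only.

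Part (c) extends to every width two features of the solution of [1]. These are the exponent of the slowing down and the collapse of the nodes onto the line $a_i=v_i$, $w_i^\perp=0$. It also shows that no finite network is asymptotically faster than the infinite one.

Part (b) places no condition on the other nodes or on the scale of the weights. Suppose the $w_i$ are independent centered isotropic Gaussians and $a_i=\pm|w_i|$ with independent fair signs. Then the loss tends to zero with probability at least $1-2(3/4)^M$.

If instead $a_i\sim\mathcal N(0,s^2)$ and $w_i\sim\mathcal N(0,s^2I/d)$ are all independent, Jensen's inequality gives $\mathbb P(|a_i|\ge|w_i|)\ge2\Phi(-1)>4/13$. The probability of success is then at least $1-2e^{-M/13}$, for every $s>0$ and every $d\ge2$.

### 3.3 Mean-field theory at all times

**Theorem 2.** *Let $d\ge4$ and $\kappa>0$, and let the entries of $\theta(0)$ be independent and $\mathcal N(0,\kappa/M)$. The network may be plain or centered. Put $m=M^{1/120}$, and assume $m\ge d\max(\kappa,1/\kappa)$. With probability at least $1-C/m$, every trajectory satisfies*

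$$
\sup_{t\ge0}\left|\frac{\mathcal L(t)}{\Lambda(R(t))}-1\right|\le\frac Cm \tag{11}
$$

*and, for all $t\ge0$,*

$$
\frac{|\theta(t)-\bar\theta(t)|}{|\bar\theta(t)|}\le\frac Cm\sqrt{\log(2+t)}. \tag{12}
$$

The proof is in Appendix A.5. We have not optimized the exponent $1/120$. For large $\kappa$, the single estimate (11) covers the lazy stage, the crossover to rich learning, and all later times. The bound (12) is small as long as $\log t\ll M^{1/60}$.

The interaction between the nodes is essential for (11). If the $M$ nodes follow the mean-field trajectories (6) exactly, then for every $M$, almost surely,

$$
\liminf_{t\to\infty}\mathcal L(\bar\theta(t))>0. \tag{13}
$$

This is shown in Appendix A.6. A network of independent nodes thus has an unbounded relative error, which the trained network corrects.

## 4 Discussion

For Gaussian inputs and an infinite training set, the loss predicted in [1] is accurate for the whole of training once the width is polynomially large. For plain networks, the decay exponent and the alignment of the weights need neither a large width nor a symmetric initialization. They follow from the geometry of the unsatisfied examples. Among small sets, thin slabs along the class boundary have asymptotically the least weighted perimeter, and these slabs are the unsatisfied sets of the mean-field solution.

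Several questions remain open. We do not know whether $c_\infty$ equals $(8\pi)^{-1/4}$ for typical trajectories at fixed width, or whether the logarithm in (12) is needed. Our absolute constants are large, so Theorem 2 gives no numerical information at the widths simulated in [1].

We have not treated biases, finite training sets or mislabeled examples. The last two change the mechanism. An empirical measure has no isoperimetric inequality at small scales, and wrong labels destroy the positivity of the $I_i$.

## A Explicit calculations

### A.1 Proof of Lemma 1

We use two standard consequences of Gaussian isoperimetry [21]. For a Lipschitz function $g\ge0$ of a standard Gaussian vector, in any dimension,

$$
\mathbb E|\nabla g|\ge\int_0^\infty U\big(\mathbb P(g>r)\big)\,dr,\qquad \mathbb E|g-\mathbb Eg|\le C\,\mathbb E|\nabla g|, \tag{14}
$$

where $U=\varphi\circ\Phi^{-1}$. Since $\Phi(-s)\le\varphi(s)/s$ for $s>0$, we have $U(P)\ge4P$ whenever $P\le P_*:=\Phi(-4)$.

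It suffices to prove both statements on each halfspace and add them. On $\{x_1>0\}$ we write $s=x_1$ and

$$
V_+=\int_0^\infty s\varphi(s)\,\mathbb E_z|\nabla\ell(s,z)|\,ds.
$$

**Part (a).** Choose $s_0\in[1,2]$ with $\mathbb E_z|\nabla_z\ell(s_0,z)|\le CV_+$. For each $z$,

$$
\int_0^\infty|\ell(s,z)-\ell(s_0,z)|\,\varphi(s)\,ds\le\int_0^\infty|\partial_1\ell(s,z)|\Big(\mathbb 1_{s<s_0}\int_0^s\varphi+\mathbb 1_{s>s_0}\int_s^\infty\varphi\Big)ds.
$$

The bracket is at most $e^2s\varphi(s)$. Average over $z$ and apply the second inequality in (14) to $\ell(s_0,\cdot)$. This shows that $\ell$ is within $CV_+$ of a constant in $L^1$ on the halfspace. Replacing that constant by the mean costs at most a factor of two.

**Part (b).** We test $\nabla\ell$ against a unit vector that rotates with $s$. Put

$$
\chi(s)=\frac{1-s^2}{1+s^2},\qquad k(s)=\frac{2s}{1+s^2}.
$$

Since $\chi^2+k^2=1$, we have $|\nabla\ell|\ge-\chi\,\partial_1\ell+k\,|\nabla_z\ell|$. A direct computation gives

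$$
\frac{(s\chi\varphi)'}{\varphi}=1+s^2-\frac{4s^2}{1+s^2}-\frac{4s^2}{(1+s^2)^2}\ \ge\ 1+s^2-4sk.
$$

Let $P_r(s)=\mathbb P_z(\ell(s,z)>r)$ and $\bar\ell(s)=\mathbb E_z\ell(s,z)=\int_0^\infty P_r(s)\,dr$. Integrate the $\chi$ term by parts and apply (14) to the $k$ term. Wherever $P_r(s)\le P_*$, the bound $U(P)\ge4P$ cancels the term $-4sk$. Hence

$$
V_+\ge\int_0^\infty(1+s^2)\,\bar\ell\,\varphi\,ds-\int_0^\infty dr\int_{\{s:\,P_r(s)>P_*\}}4sk\,P_r\,\varphi\,ds. \tag{15}
$$

For $s\ge4$ we have $4sk\le s^2/2$. This range contributes at most $\frac12\int s^2\bar\ell\varphi$ to the last term.

For the remaining range, let $s_r=\sup\{s\le4:P_r(s)>P_*\}$, with $s_r=0$ if the set is empty. Since $k\le1$ and $\int P_r\varphi\le\delta$, this range contributes at most $4\delta\int_0^\infty s_r\,dr$.

It remains to show that $\int s_r\,dr\le CV_+$. Take $\delta_0=P_*\varphi(5)/2$. Then some $s_*\in[4,5]$ satisfies $\mathbb P_z(\ell(s_*,z)>0)\le P_*/2$.

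Suppose that $s\le4$ and $P_r(s)>P_*$. With probability at least $P_*/2$ over $z$, we have $\ell(s,z)>r$ and $\ell(s_*,z)=0$. For such $z$, the function $\ell(\cdot,z)$ takes the value $r$ somewhere in $[s,5]$. Therefore

$$
\mathbb E_z\sum_{s'>0:\ \ell(s',z)=r}s'\varphi(s')\ \ge\ \tfrac12P_*\,\varphi(5)\,s_r.
$$

By the one-dimensional coarea formula, the integral of the left side over $r$ is $\int s\varphi\,\mathbb E_z|\partial_1\ell|\,ds\le V_+$. Inserting this in (15) proves (10). ∎

### A.2 The effect of centering

The terms containing $\lambda$ in (8) and (9) act for an infinite time, so we need them to decay.

**Lemma 2.** *For plain and centered networks,*

$$
\langle u\rangle\le(d+1)\mathcal L,\qquad \langle u|x_1|\rangle\le Cd^2\mathcal L^{1/d}(V+\mathcal L).
$$

*Proof.* Homogeneity gives $x\cdot\nabla\ell=-uq=\ell-u$. Integrating by parts along rays, we find for $j=0,1$

$$
\langle|x_1|^ju\rangle+\langle|x_1|^j|x|^2\ell\rangle=(d+j+1)\langle|x_1|^j\ell\rangle. \tag{16}
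$$

The case $j=0$ gives the first claim, and also $\langle|x|^2\ell\rangle\le(d+1)\mathcal L$.

Let $\psi=|x_1|\,\ell\,\varphi_d$, where $\varphi_d$ is the Gaussian density on $\mathbb R^d$. This function is locally Lipschitz on all of $\mathbb R^d$. The Gagliardo–Nirenberg–Sobolev inequality for Lebesgue measure gives

$$
\|\psi\|_{d/(d-1)}\le\|\nabla\psi\|_1\le\mathcal L+V+\langle|x|^2\ell\rangle\le V+(d+2)\mathcal L.
$$

By (16) with $j=1$ and Markov's inequality, at least half of $\int\psi=\langle|x_1|\ell\rangle$ comes from the set $E=\{u=1,\ |x|^2\le2(d+2)\}$. Its volume is at most $(2\pi)^{d/2}e^{d+2}\langle u\rangle$, so $\mathrm{vol}(E)^{1/d}\le C\mathcal L^{1/d}$. Hölder's inequality yields

$$
\langle|x_1|\ell\rangle\le C\mathcal L^{1/d}\big(V+(d+2)\mathcal L\big).
$$

Finally, $\langle u|x_1|\rangle\le(d+2)\langle|x_1|\ell\rangle$ by (16). ∎

### A.3 Dynamics at small loss

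Let $K=5$ for a plain network and $K=\max(5,d+1)$ for a centered one. Given a time $t_1$, we define a slow time by

$$
d\tau=\frac{\mathcal L}{A^2}\,dt=\frac{F}{A^4}\,dt,\qquad\tau(t_1)=0.
$$

From now on a prime denotes $d/d\tau$.

**Proposition 1.** *There is an absolute $c_1>0$ with the following property. Suppose that*

$$
\eta_0:=(K+|b|)\,\mathcal L(t_1)+\lambda d^3\le c_1.
$$

*(i) The function $F$ has a positive limit, and for $t>t_1$*

$$
2\varphi_0-C(1+|b|)\mathcal L(t)\le F(t)\le(1+C\eta_0)F(t_1),\qquad \mathcal L(t)^2\le\frac{2F(t_1)}{t-t_1}.
$$

*(ii) With $\eta^2:=\eta_0+\log F(t_1)-\inf_{t\ge t_1}\log F(t)$, we have*

$$
\int_{t\ge t_1}\frac{|\theta'-\theta|^2+|W_\perp|^2}{A^2}\,d\tau\le C\eta^2.
$$

*(iii) If moreover $\eta\le c_1$, then for $t\ge t_1$*

$$
A(t)^4=(1+O(\eta))\big(A(t_1)^4+4F(t_1)(t-t_1)\big).
$$

*Proof.* Put $\varepsilon(t)=(K+|b|)\mathcal L+\lambda d^2\mathcal L^{1/d}$. For $t\ge t_1$ we have $\varepsilon\le\eta_0$, and we take $c_1$ small enough for the estimates below.

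**Lower bound on $F$.** Since $\sigma(s)-\sigma(-s)=s$, the odd part of $f-f^0$ is a linear function $n\cdot x$. Its first coefficient satisfies

$$
n_1\le\tfrac12a\cdot v+\lambda\le R_1:=\tfrac12A^2+\tfrac14|b|+1.
$$

We average first over the pair $\pm x$ and then over $z$. Convexity of the hinge gives

$$
\mathcal L\ge\langle(1-y\,n\cdot x)_+\rangle\ge\Lambda(n_1)\ge\Lambda(R_1).
$$

By (7), $1/R_1\le C\mathcal L$, and then $R_1\mathcal L\ge\varphi_0-C\mathcal L^2$. This gives the lower bound in (i). In particular, $F\ge\varphi_0$ and $|b|/A^2\le C\varepsilon$.

**Almost monotonicity.** Introduce the ratios

$$
p=\frac Q{\mathcal L},\qquad\beta=\frac B{\mathcal L},\qquad\nu=\frac{A|\dot v|}{\mathcal L},\qquad G=\frac{A^2|\dot\theta|^2}{\mathcal L^2}.
$$

By (3) and (4),

$$
(\log\mathcal L)'=-G,\qquad(\log F)'=2p-G,\qquad G\ge p^2+\nu^2.
$$

Eq. (8), Lemma 2 and the bound $|W|\le(1+C\varepsilon)A$ give

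$$
\nu\ge(1-C\varepsilon)\,V/\mathcal L-C\varepsilon. \tag{17}
$$

We distinguish two cases.

- If $p\le4$, then $\langle u\rangle\le K\mathcal L\le\varepsilon$. For a plain network this follows from $\langle u\rangle=\mathcal L+Q$, and for a centered one from Lemma 2. Lemma 1(b) and (17) give $\nu\ge(1-C\varepsilon)(1+\beta/2)$. Hence $\nu^2\ge1+\beta/2-C\varepsilon$.
- If $p>4$, we use $V/\mathcal L\ge(\beta-1)_+$, which follows from (9). Then $\nu\ge\beta/2-1$, so $\nu^2\ge\nu-\frac14\ge\beta/2-\frac54$. In this case we also have $\frac12(p-1)^2\ge\frac92$.

In both cases $G\ge\frac12$ and $\nu^2+\frac12(p-1)^2\ge1+\beta/2-C\varepsilon$. Since $2p-G\le1-(p-1)^2-\nu^2$, we conclude that

$$
(\log F)'\le-\tfrac12(p-1)^2-\tfrac12\beta+C\varepsilon. \tag{18}
$$

The error is integrable:

$$
\tfrac12\int\varepsilon\,d\tau\le\int\varepsilon G\,d\tau=\int\varepsilon\,d(-\log\mathcal L)\le\eta_0. \tag{19}
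$$

Thus $\log F$ is the sum of a nonincreasing function and a convergent one, and it is bounded below. So it converges, and $F\le(1+C\eta_0)F(t_1)\le2F(t_1)$. Moreover,

$$
\frac d{dt}\mathcal L^{-2}=\frac{2G}F\ge\frac1{2F(t_1)}.
$$

This completes (i). Integrating (18) also gives

$$
\int\big((p-1)^2+\beta\big)\,d\tau\le C\eta^2. \tag{20}
$$

**The motion is nearly a dilation.** Let $\theta^\parallel=(a,v,0)$. Expanding the square and using $|v|^2+|W_\perp|^2=A^2-b$, we obtain the identity

$$
\frac{|\theta'-\theta^\parallel|^2+|W_\perp|^2}{A^2}=(G-2p)+2\Big(1-\frac{v\cdot\dot v}{\mathcal L}\Big)-\frac b{A^2}.
$$

By (9) and Lemma 2, $1-v\cdot\dot v/\mathcal L\le\beta+C\varepsilon(1+V/\mathcal L)$. By (17) and $G\ge\max(\nu^2,\frac12)$, we have $1+V/\mathcal L\le CG$. The right side of the identity is therefore at most

$$
-(\log F)'+2\beta+C\varepsilon G.
$$

Its integral is at most $C\eta^2$, by (19) and (20). Since $|\theta-\theta^\parallel|=|W_\perp|$, part (ii) follows.

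**The clock.** We have $\frac d{dt}A^4=4Fp$. Let $Z(t)=A(t_1)^4+4\int_{t_1}^tF\,dt$, and let $Z^*(t)$ be the maximum of $A^4$ on $[t_1,t]$. We use $F\,dt=A^4d\tau$, the Cauchy–Schwarz inequality and (20):

$$
|A^4-Z|\le4\int_{t_1}^tF\,|p-1|\,dt\le C\eta\sqrt{ZZ^*}.
$$

Both $Z$ and $Z^*$ are nondecreasing, so $Z^*\le Z+C\eta\sqrt{ZZ^*}$. For small $\eta$ this gives $Z^*\le2Z$, and hence $A^4=(1+O(\eta))Z$. Since $F=(1+O(\eta^2))F(t_1)$, part (iii) follows. ∎

We will also use a consequence of (ii) for the direction $\hat\theta=\theta/|\theta|$. Since $|\hat\theta'|\le|\theta'-\theta|/|\theta|$,

$$
\int_{t\ge t_1}|\hat\theta'|^2\,d\tau\le C\eta^2. \tag{21}
$$

### A.4 Proof of Theorem 1

Here $\lambda=0$. By (4) and (8), both $|Q|$ and $V$ are at most $|\theta||\dot\theta|$.

**Part (a).** By (3), $\int|\dot\theta|^2dt<\infty$ and $\int(1+|\theta|)^{-2}dt=\infty$. Hence there are times $t_k\to\infty$ at which (2) holds and $(1+|\theta|)|\dot\theta|\to0$. At these times $V\to0$.

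The means $\mu_\pm$ are bounded by $2\mathcal L(0)$. By Lemma 1(a), along a subsequence $\mu_\pm\to\mu_\pm^\infty$ and $\ell\to\mu_y^\infty$ almost everywhere.

If $\mu_+^\infty>0$, then $q\to1-\mu_+^\infty$ almost everywhere on the positive class. The identity $q(2x)=2q(x)$ then forces $\mu_+^\infty=1$. The same holds for the negative class. Since $\mathcal L$ is monotone, it converges to $(\mu_+^\infty+\mu_-^\infty)/2\in\{0,\frac12,1\}$.

**Part (b).** For the first node, $b_i\ge0$ gives $|a_i|\ge|v_i|$ at all times. As long as $a_i>0$, the component $v_i$ is nondecreasing. By continuity, $a_i\ge v_i\ge v_i(0)>0$ for all $t$.

Given any $x_1>0$, this node is active with probability at least $1/2$ over $z$. If $\mu_+^\infty=1$, then $u\to1$ almost everywhere on the positive class along the subsequence, and

$$
\liminf_k\dot v_i(t_k)\ge v_i(0)\,\varphi_0/2>0.
$$

This contradicts $\dot\theta(t_k)\to0$, so $\mu_+^\infty=0$. The second node gives $\mu_-^\infty=0$ in the same way.

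**Part (c).** Proposition 1 applies for all large $t_1$. It gives $F\to F_\infty\ge2\varphi_0$, so $\eta\to0$ as $t_1\to\infty$. Part (iii) then gives $A^4\sim4F_\infty t$. Since $\mathcal L=F/A^2$ and $|\theta|^2=2A^2-b$, the first two limits hold with

$$
c_\infty=\tfrac12\sqrt{F_\infty}\ge(8\pi)^{-1/4}.
$$

Also $d\tau/dt\sim1/(4t)$, so $\tau\to\infty$.

For the alignment, note that $(|a_i|-|v_i|)^2\le|a_i^2-v_i^2|\le|b_i|+|w_i^\perp|^2$. If $a_iv_i<0$, then $v_iv_i'\le0$, and so $|v_i|\le|v_i'-v_i|$. Consequently

$$
|a-v|^2\le2\sum_i|b_i|+2|W_\perp|^2+8|\theta'-\theta|^2.
$$

We have $\int A^{-2}d\tau\le C\int\mathcal L\,d\tau<\infty$ by (19). Together with Proposition 1(ii), this shows that $(|a-v|+|W_\perp|)/|\theta|$ is square integrable in $\tau$. It is a Lipschitz function of $\hat\theta$, so by (21) its derivative is square integrable too. Hence it tends to zero.

**Part (d).** Let $\psi(s)=\min(s,1-s)$. Then $Q=\langle u(1-\ell)\rangle\ge\langle\psi(\ell)\rangle$. The function $\psi$ is $1$-Lipschitz. It is also subadditive on $[0,\infty)$, because it is concave and vanishes at zero. Lemma 1(a) gives

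$$
Q+CV\ge\tfrac12\big(\psi(\mu_+)+\psi(\mu_-)\big)\ge\tfrac12\psi(2\mathcal L).
$$

Therefore, at every width and in every dimension,

$$
|\theta|\,|\dot\theta|\ge c\,\min\big(\mathcal L,\tfrac12-\mathcal L\big). \tag{22}
$$

Under the hypothesis of (d), the right side is at least $c\delta\mathcal L$.

Let $\mathcal L_1=c_1/(5+\rho^2)$, and let $t_1$ be the first time at which $\mathcal L\le\mathcal L_1$. By (22),

$$
\frac d{dt}\log|\theta|\le\frac{|\dot\theta|^2}{|\theta||\dot\theta|}\le-\frac1{c\delta}\,\frac d{dt}\log\mathcal L.
$$

So $|\theta|\le\rho_1:=\rho\,\mathcal L_1^{-1/(c\delta)}$ on $[0,t_1]$. Before $t_1$ we also have $\dot{\mathcal L}\le-(c\delta\mathcal L_1/\rho_1)^2$. Thus $t_1$ and $F(t_1)$ are bounded in terms of $\delta$ and $\rho$ alone.

Since $|b|\le\rho^2$, Proposition 1(i) applies at $t_1$. It gives the claim for $t>2t_1$. For $t\le2t_1$ the claim follows from $\mathcal L\le\frac12$. ∎

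### A.5 Proof of Theorem 2

We may assume that $m$ exceeds a large absolute constant, since otherwise the statement is empty for a suitable $C$. Each of $d$, $\kappa d$ and $1/\kappa$ is at most $m$. Let

$$
\Gamma=\kappa\cosh2\gamma=\sqrt{\kappa^2+4R^2},
$$

and define $T$ by $R(T)=m^3$. The speed $\dot R=\Gamma J(R)$ is at least $c\kappa$ for $R\le1$, and at least $c/R$ for $R\ge1$. Therefore

$$
T\le Cm^6,\qquad\text{and on }[0,T]:\quad\Gamma\le3m^3,\quad e^{2\gamma}\le6m^4. \tag{23}
$$

We compare $\theta$ with $\bar\theta$ up to time $T$, and then apply Proposition 1.

**Estimates on the initialization.** Define

$$
\xi=f(\cdot\,;\bar\theta)-f^0-Rx_1,\qquad\bar q=R|x_1|,\qquad\zeta(t)=\big\langle|\xi|^{3/2}|1-\bar q|^{-1/2}\big\rangle.
$$

Uniformly in $R\ge0$,

$$
\big\langle(1+|x_1|)^3\,|1-\bar q|^{-1/2}\big\rangle\le C. \tag{24}
$$

Indeed, only the range $\frac12\le\bar q\le\frac32$ needs attention. There $|dx_1|\le2|x_1|\,|d\bar q|$, and $|x_1|(1+|x_1|)^3\varphi(x_1)$ is bounded.

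Let $\mathbb E_0$ denote the average over $\theta(0)$. The pairs $(\bar a_i,\bar w_i)$ are independent centered Gaussian vectors. By their symmetry under a change of sign,

$$
\mathbb E_0f(x;\bar\theta)=\tfrac M2\,\mathbb E_0[\bar a_1\,\bar w_1\cdot x]=Rx_1,\qquad\mathbb E_0f^0(x)=0.
$$

The variances of $\bar a_i$ and $\bar w_i\cdot x$ are at most $\Gamma/M$ and $\Gamma|x|^2/M$, and the same bounds hold for their initial values. Hence

$$
\mathbb E_0\,\xi(x)^2\le C\,\Gamma^2|x|^2/M. \tag{25}
$$

We claim that the following hold together with probability at least $1-C/m$.

1. $\int_0^T\zeta\,dt\le m^{-77}$.
2. $\langle|\xi|\rangle\le m^{-5}$ at time $T$ and at every earlier time at which $m^5R$ is an integer.
3. $\Xi:=\sum_i\bar a_i^4/|w_i^\perp(0)|^2\le9m^8$ on $[0,T]$.
4. $|\theta(0)|^2\le Cm$, and both $|\bar a|^2$ and $|\bar v|^2$ equal $\Gamma(1+O(m^{-2}))$ for all $t$.
5. $\lambda d^3\le m^{-2}$.

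For item 1, eqs. (23)–(25) bound the expectation by $Cm^6(m^7/M)^{3/4}\le Cm^{-78}$. Markov's inequality then applies.

For item 2, there are at most $m^8+2$ such times. At each of them $\mathbb E_0\langle|\xi|\rangle\le Cm^{-56}$, so a union bound suffices.

For item 3, we have $\Xi\le(\Gamma/\kappa)^2\,\Xi_0$, where $\Xi_0=\sum_i(a_i^2+v_i^2)^2/|w_i^\perp|^2$ is evaluated at $t=0$. Since $d\ge4$, its mean is $8\kappa/(d-3)$. So $\Xi_0\le\kappa m$ with probability at least $1-8/m$.

Item 4 follows from (6) and Chebyshev's inequality for $|\theta(0)|^2$, $|a(0)|^2$, $|v(0)|^2$ and $a(0)\cdot v(0)$.

Item 5 is trivial for a plain network. For a centered one, condition on $W(0)$. There are at most $(2M)^d$ activation patterns. On each of them $\nabla f^0$ is a centered Gaussian vector with mean square norm at most $\kappa|W(0)|^2/M$. Gaussian concentration and a union bound give, with probability at least $1-1/M$,

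$$
\lambda\le C\,|W(0)|\sqrt{\kappa d\log M/M}.
$$

Together with item 4, this proves item 5. From now on we assume items 1–5.

**Coupling up to time $T$.** Let $\Delta=\theta-\bar\theta$, $Y=|\Delta|^2$ and $\bar u=\mathbb 1_{\bar q<1}$. Put

$$
D(x)=\sum_i\big(\Delta a_i\,\sigma(w_i\cdot x)+a_i\vartheta_i\,\Delta w_i\cdot x\big).
$$

Then $\dot\theta\cdot\Delta=\langle uyD\rangle$ by (2).

We now use the inversion symmetry of [1]. The function $\bar u\,y\,x$ is even and $\vartheta_i(x)+\vartheta_i(-x)=1$. So $\langle\bar u\,y\,\vartheta_ix\rangle=J(R)e_1$ for every node. Writing $S(a,v,W_\perp)=(v,a,0)$, we get $\langle\bar uyD\rangle=\dot\gamma\,S\theta\cdot\Delta$. On the other hand $\dot{\bar\theta}=\dot\gamma S\bar\theta$. Therefore

$$
\tfrac12\dot Y\le\dot\gamma\,Y+\langle(u-\bar u)\,yD\rangle. \tag{26}
$$

Let $\bar\vartheta_i=\mathbb 1_{\bar w_i\cdot x>0}$. Expanding $D$ gives $yD=q-\bar q+y(\mathcal E-\xi)$, where

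$$
\mathcal E=\sum_i\vartheta_i\,\Delta a_i\,\Delta w_i\cdot x+\sum_i\bar a_i(\bar\vartheta_i-\vartheta_i)\,\bar w_i\cdot x.
$$

Where $u\ne\bar u$, the value $1$ lies between $q$ and $\bar q$, and $(u-\bar u)(q-\bar q)\le-|1-\bar q|$. Thus, almost everywhere,

$$
(u-\bar u)\,yD\le\big(|\mathcal E-\xi|-|1-\bar q|\big)_+\le|\mathcal E-\xi|^{3/2}\,|1-\bar q|^{-1/2}. \tag{27}
$$

We estimate $\mathcal E$ in $L^{3/2}$ with respect to $z$, at fixed $x_1$. Its first sum has norm at most $(1+|x_1|)Y$.

For the second sum, put $X=\bar w_i\cdot x$ and $\tilde X=\Delta w_i\cdot x$. The two gates differ only where $|X|\le|\tilde X|$. Given $x_1$, the variable $X$ is Gaussian with standard deviation $\omega_i=|w_i^\perp(0)|$. So $\mathbb E_z|X|^{-9/10}\le C\omega_i^{-9/10}$, whatever its mean. Hölder's inequality with exponents $6$ and $6/5$ gives

$$
\mathbb E_z\big[|X|^{3/2}\mathbb 1_{|X|\le|\tilde X|}\big]\le\mathbb E_z\big[|\tilde X|^{9/4}|X|^{-3/4}\big]\le C\big((1+|x_1|)|\Delta w_i|\big)^{9/4}\omega_i^{-3/4}.
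$$

Hölder's inequality over the nodes gives $\sum_i|\bar a_i|\,\omega_i^{-1/2}|\Delta w_i|^{3/2}\le\Xi^{1/4}Y^{3/4}$. By Minkowski's inequality,

$$
\mathbb E_z|\mathcal E|^{3/2}\le C(1+|x_1|)^3\big(Y^{3/2}+\Xi^{3/8}Y^{9/8}\big).
$$

Combining this with (24), (26), (27) and item 3, we find on $[0,T]$

$$
\dot Y\le2\dot\gamma\,Y+C\big(Y^{1/2}+m^3Y^{1/8}\big)Y+C\zeta,\qquad Y(0)=0.
$$

As long as $Y\le m^{-72}$, the middle term is at most $Cm^{-6}Y$. Grönwall's inequality, (23) and item 1 then give

$$
Y\le Ce^{2\gamma}m^{-77}\le Cm^{-73}<m^{-72}.
$$

By continuity, $|\Delta|\le m^{-36}$ on all of $[0,T]$. Since $|\bar\theta|^2\ge\kappa\ge1/m$ by item 4, this proves (12) for $t\le T$.

For the loss, we have

$$
\langle|f(\cdot\,;\theta)-f(\cdot\,;\bar\theta)|\rangle\le|\Delta|\,(|\theta|+|\bar\theta|)\le m^{-5}.
$$

So $|\mathcal L-\Lambda(R)|\le2m^{-5}$ at the times listed in item 2. Both functions are nonincreasing in $t$, and $\Lambda$ is $1$-Lipschitz. Hence $|\mathcal L-\Lambda(R)|\le3m^{-5}$ on all of $[0,T]$. There $\Lambda(R)\ge cm^{-3}$, and therefore

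$$
\mathcal L(t)=\Lambda(R(t))\,(1+O(m^{-2})),\qquad t\le T. \tag{28}
$$

**All later times.** At time $T$, item 4 and the bound on $\Delta$ give $A^2=2R(1+O(m^{-2}))$. With (7) and (28) we obtain

$$
F(T)=2\varphi_0\,(1+O(m^{-2})).
$$

We apply Proposition 1 with $t_1=T$. Since $K+|b|\le Cm$, item 5 gives $\eta_0\le Cm^{-2}$. By part (i), $F(t)=2\varphi_0(1+O(m^{-2}))$ for all $t\ge T$. So $\eta\le C/m$, and part (iii) yields

$$
A(t)^4=4\,(1+O(1/m))\big(R(T)^2+2\varphi_0(t-T)\big).
$$

For $t\ge T$, the mean-field solution satisfies $\frac d{dt}R^2=2R\,\Gamma J(R)=2\varphi_0(1+O(m^{-4}))$. Hence $A(t)^2=2R(t)(1+O(1/m))$, and

$$
\mathcal L(t)=\frac{F(t)}{A(t)^2}=\frac{\varphi_0}{R(t)}\,(1+O(1/m)).
$$

Together with (7) and (28), this proves (11).

It remains to prove (12) for $t\ge T$. Both $|\theta|^2=2A^2-b$ and $|\bar\theta|^2$ equal $4R(1+O(1/m))$, so it suffices to compare directions.

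By (6), $\bar\theta(t)$ is within $C|\theta(0)|$ of $e^{\gamma}$ times a fixed vector. Since $|\theta(0)|\le C\sqrt m$ and $|\bar\theta|\ge m^{3/2}$, its direction changes by at most $C/m$ after time $T$.

The formula for $A^4$ gives $\tau(t)=\int_T^tFA^{-4}\,dt\le C\log(2+t)$. By (21) and the Cauchy–Schwarz inequality,

$$
|\hat\theta(t)-\hat\theta(T)|\le C\eta\sqrt{\tau(t)}\le\frac Cm\sqrt{\log(2+t)}.
$$

The two directions agree within $C/m$ at time $T$, and (12) follows. ∎

### A.6 Independent nodes

We prove (13). In this subsection the constants may depend on $\theta(0)$, but not on $t$. Let $\bar g=f(\cdot\,;\bar\theta)-f^0$. By (6),

$$
\bar g(0,z)=e^\gamma H(z)+O(|z|),\qquad H(z)=\tfrac12\sum_i\big(a_i(0)+v_i(0)\big)\,\sigma\big(w_i^\perp(0)\cdot z\big).
$$

Given $W_\perp(0)$, the value $H(w_1^\perp(0))$ is a nondegenerate Gaussian variable. Almost surely, therefore, $|H|\ge c$ on some ball.

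We also have $|\partial_1\bar g|\le Ce^{2\gamma}$. So for large $t$, for $z$ in that ball and $|x_1|\le ce^{-\gamma}$, the function $\bar g$ has constant sign and modulus at least $ce^\gamma$. Half of these examples carry the opposite label. They have probability at least $ce^{-\gamma}$ and loss at least $ce^\gamma$, which proves (13). ∎
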